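# A Short Proof of Stability and Near-Optimality of Dual Cross-layer Control over Time-varying Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*— Chen, Low, Chiang and Doyle studied a dual algorithm for congestion control, routing and scheduling over time-varying channels. Their main theorem asserts stability, near-optimal prices and near-optimal rates. This paper derives all three from one bound on the duality gap, obtained by squaring the price update and interchanging two sums. The channel may be any irreducible finite-state Markov chain. We assume bounded rates, subgradients bounded by $G$, and a nonempty bounded set of optimal prices. The prices are then bounded in time-averaged mean, and when they are discrete the system is a stable Markov chain. With stepsize $\gamma$ and no rounding of prices, the primal and dual errors of any steady state add up to at most $(1/2+\kappa)\gamma G^2$, where $\kappa$ measures the memory of the channel.**

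**For independent channel states $\kappa=0$, which gives the original constant. We show by example that the original bounds are false as printed in two cases: when the channel has memory, and, for the price bound, when prices are rounded. Our proof covers both cases with the necessary extra terms.**

## I. Introduction

We consider the joint design of congestion control, routing and scheduling in [1]. In every time slot, the sources and the scheduler respond to a vector $p$ of congestion prices and to the current channel state. The prices then take a subgradient step of size $\gamma$.

The main theorem of [1] compares this algorithm with a reference problem built on the mean rate region. It appears as Theorems 4–6 for independent channel states, and as Theorems 7–8 for a general Markov-modulated model. It says that the prices form a stable Markov chain and that, in steady state,

$$\overline D(E[p(\infty)])\le \overline D(p^*)+\frac{\gamma G^2}{2},\qquad U(E[x(\infty)])\ge U^*-\frac{\gamma G^2}{2}. \tag{1}$$

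Here $U$ is the utility, $U^*$ its optimal value, $\overline D$ the dual function, $p^*$ an optimal price and $G$ a bound on the subgradients.

Our proof rests on three observations. First, it is enough to bound the duality gap $\overline D(p)-U(x)$. A small gap forces both terms to be near the optimum, and it keeps prices small because $\overline D$ grows at infinity. One calculation therefore replaces the two Lyapunov calculations and the Foster-type criterion used in [1].

Second, a price is a sum of small increments, and each increment is fixed before the channel states that follow it are drawn. Summing over increments instead of over slots handles channel memory in a few lines. It needs no frames, stopping times, mixing estimates or aperiodicity.

Third, rounding prices down can only reduce their norm. Since we measure prices from the origin, rounding does not disturb the calculation.

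We work under the boundedness assumptions that [1] states or uses, listed in Section III. For independent channel states and exact price updates we obtain (1) with its original constants. Three parts of the printed statement cannot be proved, because they are false, as Section VI shows:

- With channel memory, both bounds in (1) need a term proportional to that memory.
- If the floor in equation (24) of [1] actually alters the prices, the first bound needs a rounding term.
- Recurrence can fail for real-valued prices. We prove it for discrete prices, the setting in which [1] defines it, and prove stability in the mean in general.

## II. Related Work

For independent states, the shortest proof we know of the rate bound and of stability in the mean is the drift-plus-penalty argument [3], [4]. The first step of our proof is that argument, written with the dual function as in [9, eq. (23)], and we claim no novelty for it. Related bounds for stochastic dual descent appear in [5]. That subgradient methods control a primal-dual gap is known in deterministic optimization [6], [7]. Our notion of stability comes from Tassiulas and Ephremides [2].

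For Markov states, the closest work is that of Huang and Neely [9]. They obtain a utility error of order $\gamma$, with a constant depending on the chain, by summing the drift over random frames between returns to a fixed state. Further arguments are then needed to pass from frames to slots, to change the initial state, and to bound the backlog. They allow countably many states and nonconvex action sets, but assume aperiodicity and do not state the price bound in (1). Arguments with a fixed frame length or lag [8], [10] leave a mixing error, which typically costs a logarithmic factor. In our setting, the single identity (12) below replaces these steps.

That identity is a finite-horizon version of a classical idea, which removes correlated noise through the Poisson equation [11] or a perturbed Lyapunov function [12]. Recent uses include [13], [14]. Here no corrected Lyapunov function has to be built. The passages from a time-averaged bound to recurrence and to stationary moments are also standard [8], [16], and we include their short proofs. Our contribution is the combination of these ideas into one short proof of the whole theorem, together with the corrections to its statement.

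## III. Model

We use the general model of [1, Section VI-C], which contains the wireless network as a special case. Norms are Euclidean, and inequalities between vectors are componentwise.

### A. Channel States and Rate Regions

The channel state $h(t)$ is an irreducible Markov chain on a finite set, possibly periodic. Its transition matrix is $Q$ and its stationary distribution is the row vector $q$. In state $h$, the service vector $f$ is chosen from a nonempty compact convex set $\Pi(h)$. The mean rate region is $\overline\Pi=\sum_h q(h)\Pi(h)$.

We measure the memory of the channel by

$$\kappa=\sup_{n\ge1}\ \max_h\ \sum_k\Big|\sum_{j=1}^n\big(Q^j(h,k)-q(k)\big)\Big|. \tag{2}$$

The inner sum is the expected number of visits to $k$ in the next $n$ slots, minus $nq(k)$. For independent states $\kappa=0$.

In general $\kappa$ is finite. By irreducibility the kernel of $I-Q$ consists of the constant vectors, so its range is $\{v:qv=0\}$. Hence $Q-\mathbf 1q=(I-Q)W$ for some matrix $W$. It follows that $\sum_{j=1}^n(Q^j-\mathbf 1q)=(I-Q^n)W$, which is bounded in $n$.

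### B. Problem Formulation

The source rates $x$ lie in a bounded convex set $X$, and $U:X\to\mathbb R$ is concave. Given matrices $H$ and $A$ with $m$ rows, the reference problem is

$$U^*=\sup\{U(x):\ x\in X,\ f\in\overline\Pi,\ Hx\le Af\}. \tag{3}$$

For prices $p\in\mathbb R^m_+$, define

$$D_h(p)=\max_{x\in X,\ f\in\Pi(h)}\ U(x)+p\cdot(Af-Hx),\qquad \overline D(p)=\sum_h q(h)D_h(p). \tag{4}$$

The maxima are assumed to be attained, as the algorithm requires. The convex function $\overline D$ is the dual function of (3), since maximizing over $\overline\Pi$ amounts to maximizing separately in each state. In particular $U^*\le\overline D(p)$ for all $p\ge0$, and $U(x)\le\overline D(0)$ for all $x\in X$.

Fix a measurable choice of maximizer in (4), and let $g(p,h)$ be the corresponding value of $Af-Hx$. We make two assumptions.

**(A1)** $\|g(p,h)\|\le G$ for all $p\ge0$ and all $h$.

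**(A2)** The set of minimizers of $\overline D$ over $p\ge 0$ is nonempty and bounded. We write $p^*$ for one of them.

Since $g(p,h)$ is a subgradient of $D_h$ at $p$, (A1) makes each $D_h$ Lipschitz with constant $G$. By (A2), $\overline D-\overline D(p^*)$ is bounded below by a positive constant on a large sphere around $p^*$. Convexity along rays from $p^*$ then gives constants $\sigma>0$ and $b$ with

$$\overline D(p)\ge\sigma\|p\|-b\qquad\text{for all }p\ge0. \tag{5}$$

Assumption (A1) and the bound on rates are stated in [1]. Assumption (A2) is used there implicitly, since the proof of Theorem 4 needs its radius $\delta$ to be finite. It follows from strict feasibility: if $A\hat f-H\hat x\ge\sigma\mathbf 1$ for some $\hat x\in X$ and $\hat f\in\overline\Pi$, then $\overline D(p)\ge U(\hat x)+\sigma\|p\|$.

In the wireless network, $f=(f^k_{i,j})$ and $\Pi(h)$ consists of the nonnegative flows whose link totals are schedulable. The $(i,k)$ entries of $Hx$ and $Af$ are the source rate and the net outflow at node $i$ for destination $k$. The maximization in (4) then splits into the congestion control and back-pressure steps of [1, Algorithm 3].

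This network is strictly feasible if rates can be arbitrarily small and every node can reach every destination through links of positive mean capacity. Indeed, for small $\sigma$ one can route $2\sigma$ from each node to each destination and set each source rate to $\sigma$.

## IV. Dual Algorithm over Time-varying Channels

### A. Algorithm and Convergence Analysis

*Algorithm 1: Dual Algorithm*

At time $t=0,1,2,\dots$:

1) Use the chosen maximizer $(x(t),f(t))$ in (4) for $p(t)$ and $h(t)$, and put $g(t)=Af(t)-Hx(t)$.

2) Update the prices by

$$p(t+1)=[p(t)-\gamma g(t)]^+-\gamma r(t). \tag{6}$$

The vector $r(t)\ge0$ is the rounding loss, and $\rho$ denotes a bound on its norm. For the *exact update*, equation (33) of [1], we have $r(t)=0$ and $\rho=0$. For the *rounded update*, equation (24) of [1], each price is rounded down to a multiple of a unit $\eta$, and we may take $\rho=\eta\sqrt m/\gamma$. In both cases $p(t)\ge0$ and $\|p(t+1)-p(t)\|\le\gamma(G+\rho)$.

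The state $Z(t)=(p(t),h(t))$ is a Markov chain. We call the prices *discrete* if they are confined to $\eta\mathbb Z^m_+$. This holds for the rounded update, and also for the exact update when $p(0)$ and all the steps $\gamma g$ lie in $\eta\mathbb Z^m$.

*Definition 1:* A countable Markov chain is *stable* if all its recurrent states are positive recurrent and, from every initial state, it reaches them with probability one.

Put

$$\varepsilon=\frac{\gamma G^2}{2}+\kappa\gamma G(G+\rho). \tag{7}$$

Thus $\varepsilon=\gamma G^2/2$ for independent channel states, with or without rounding. All our results follow from the next inequality.

*Theorem 2:* Assume (A1). For each initial state there is a constant $C\ge0$ such that, for all $T\ge1$,

$$\frac1T\sum_{t=1}^T E\big[\overline D(p(t))-U(x(t))\big]+\frac{E\|p(T+1)\|^2}{2\gamma T}\ \le\ \varepsilon+\frac CT. \tag{8}$$

*Proof:* Since $0\le p(t+1)\le[p(t)-\gamma g(t)]^+$,

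$$\|p(t+1)\|^2\le\|p(t)\|^2-2\gamma\,p(t)\cdot g(t)+\gamma^2G^2. \tag{9}$$

By step 1,

$$p(t)\cdot g(t)=D_{h(t)}(p(t))-U(x(t)). \tag{10}$$

Summing over $t$ gives

$$\sum_{t=1}^T\big[D_{h(t)}(p(t))-U(x(t))\big]+\frac{\|p(T+1)\|^2}{2\gamma}\le\frac{\|p(1)\|^2}{2\gamma}+\frac{T\gamma G^2}{2}. \tag{11}$$

It remains to replace $D_{h(t)}$ by $\overline D$. Write $D_k(p(t))=\sum_{s=1}^t d_k(s)$, where $d_k(1)=D_k(p(1))$ and $d_k(s)=D_k(p(s))-D_k(p(s-1))$ for $s\ge2$. Interchanging the sums over $s$ and $t$,

$$\sum_{t=1}^T\big[\overline D(p(t))-D_{h(t)}(p(t))\big]=\sum_{s=1}^T\sum_k d_k(s)\sum_{t=s}^T\big(q(k)-\mathbf 1_{\{h(t)=k\}}\big). \tag{12}$$

Condition the $s$th term on the slots before $s$. These slots determine $d_k(s)$. By (2), the conditional means of the innermost sums have absolute values adding up, over $k$, to at most $\kappa$. Also $|d_k(s)|\le\gamma G(G+\rho)$ for $s\ge2$, because $D_k$ is $G$-Lipschitz. So the expectation of (12) is at most

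$$\kappa\max_k|D_k(p(1))|+T\kappa\gamma G(G+\rho).$$

Adding this to the expectation of (11) gives (8), with $C=\|p(1)\|^2/(2\gamma)+\kappa\max_k|D_k(p(1))|$. ■

For independent states, (12) has mean zero and the second half of the proof can be skipped.

*Theorem 3:* Assume (A1) and (A2). From every initial state,

$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T E\|p(t)\|\ \le\ B:=\frac{\overline D(0)+b+\varepsilon}{\sigma}. \tag{13}$$

If the prices are discrete, then $Z(t)$ is stable and has a stationary distribution.

*Proof:* Substituting (5) and $U\le\overline D(0)$ into (8) gives (13).

For discrete prices we use two textbook facts about countable chains [15, Ch. I]. The probability of being at a given transient or null recurrent state at time $t$ tends to zero. Each positive recurrent class carries a stationary distribution.

Let $R$ be the set of positive recurrent states, and let $\alpha$ be the probability that the chain never enters $R$. Let $F$ be the finite set of states outside $R$ with $\|p\|\le M$. For every $t$, Markov's inequality gives

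$$\alpha\le\Pr\{Z(t)\in F\}+\frac{E\|p(t)\|}{M}.$$

Averaging over $t$ gives $\alpha\le B/M$ for every $M$, so $\alpha=0$. Thus $R$ is reached almost surely from every state. Recurrent classes are closed, so all of them lie in $R$. ■

For independent channel states, $p(t)$ is itself a Markov chain, and the same proof applies to it. The rates $x(t)$ are a function of the state and inherit its stability, which is the first assertion of [1, Theorem 6].

### B. Performance Evaluation

A *steady state* is any stationary distribution of $Z(t)$. We write $p(\infty)$ and $x(\infty)$ for the prices and rates under it. Theorem 3 provides one when prices are discrete. So that the results do not depend on its existence, we also treat the time averages

$$\overline p_T=\frac1T\sum_{t=1}^T E[p(t)],\qquad \overline x_T=\frac1T\sum_{t=1}^T E[x(t)],$$

taken from an arbitrary initial state. The next two theorems are proved together in the Appendix.

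*Theorem 4:* Assume (A1) and (A2). In every steady state $E\|p(\infty)\|<\infty$, and

$$\overline D(E[p(\infty)])\le\overline D(p^*)+\varepsilon+\rho\|p^*\|. \tag{14}$$

The same bound holds for $\limsup_{T\to\infty}\overline D(\overline p_T)$.

*Theorem 5:* Assume (A1) and (A2). In every steady state,

$$U(E[x(\infty)])\ge U^*-\varepsilon. \tag{15}$$

The same bound holds for $\liminf_{T\to\infty}U(\overline x_T)$. For the exact update, $E[x(\infty)]$ is feasible for (3), and

$$\big[\overline D(E[p(\infty)])-\overline D(p^*)\big]+\big[U^*-U(E[x(\infty)])\big]\le\Big(\frac12+\kappa\Big)\gamma G^2. \tag{16}$$

With $\kappa=\rho=0$, the bounds (14) and (15) are exactly (1). The bound (16) is then slightly stronger, since it limits the sum of two nonnegative errors by the constant that (1) allows for each.

## V. Extensions and Variations

### A. Fixed Channels

With a single channel state, $\kappa=0$ and nothing is random. The time-average parts of Theorems 4 and 5 use (A2) only through the existence of $p^*$. For the exact update they therefore contain Theorems 2 and 3 of [1].

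### B. Other Channel Processes

The proofs of (8), (13) and the time-average bounds use only one property of the finite-state channel. Given the past, the expected numbers of visits to the states in the next $n$ slots must be within $\kappa$ of $nq$ in the $\ell_1$ norm, for every $n$. These results hold for any channel process with this property. An example is a channel modulated by an irreducible finite-state hidden Markov chain.

## VI. Examples

We now show why the statement in [1] has to be corrected. Each example has one source and one link, with $H=A=1$ and $X=[0,1]$. The link always offers its full capacity, which is a maximizer in (4). All three examples satisfy (A1) and (A2).

The first two use $\gamma=1$ and $U(x)=ax-x^2/2$, with an integer $a\ge3$. At an integer price $p$, the source then sends $x=1$ if $p<a$ and $x=0$ otherwise.

### A. A Channel with Memory

Let the capacity be $3$ or $0$, and let it switch with probability $1/(2a)$ in each slot. Use the exact update, with prices in $\{0,1,\dots,a\}$. Then $G=3$ and $\kappa=\sum_{j\ge1}(1-1/a)^j=a-1$. The mean capacity is $3/2$, so

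$$U^*=U(1)=\overline D(0),\qquad \overline D(p)\ge U^*+p/2.$$

In steady state, the previous $a$ slots all had capacity zero with probability

$$\frac12\Big(1-\frac1{2a}\Big)^{a-1}\ge\frac14.$$

On that event $p=a$ and $x=0$. Hence $E[p(\infty)]\ge a/4$ and $E[x(\infty)]\le3/4$. Since $U'\ge a-1$,

$$\overline D(E[p(\infty)])-\overline D(p^*)\ge\frac a8,\qquad U^*-U(E[x(\infty)])\ge\frac{a-1}{4}.$$

For $a=40$ both errors exceed $\gamma G^2/2=9/2$, contrary to Theorem 8 of [1]. Both are at least $\kappa\gamma G^2/72$, so the linear dependence on $\kappa$ in (7) is necessary. Multiplying the utility and the prices by $\gamma$ gives the same example for any stepsize.

### B. Rounded Prices

Let the capacity be constantly $1/2$, so that $G=1/2$, and round prices down to integers. The price $p=1$ is a steady state, because $\lfloor1+1/2\rfloor=1$. We have $\overline D(1)=a-1$, while $p^*=a-1/2$ and $\overline D(p^*)=a/2-1/8$. The dual error is $a/2-7/8$, which exceeds $\gamma G^2/2=1/8$ and grows in proportion to $p^*$.

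So Theorem 5 of [1] fails if its floor is taken literally, and the last term of (14) cannot be dropped.

### C. Real-valued Prices

Take $U(x)=x-x^2/2$, constant capacity $1/2$, $\gamma=1/2$ and the exact update. From $p(0)=0$ we get $p(t)=1/2-2^{-t-1}$. No state is ever revisited, so the chain is not stable in the sense of Definition 1. The recurrence claim thus needs a restriction such as discreteness, while (13) holds without one.

## VII. Conclusions

Under (A1) and (A2), the stability and both performance bounds of the dual algorithm follow from the single inequality (8). Its proof is one expansion of a square and one interchange of summation, for every irreducible finite-state channel. It recovers the constants of [1] for independent states and exact updates, and it supplies the terms that channel memory and rounding make necessary. We have not determined the best coefficient of $\kappa$ in (7).

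## Appendix: Proofs for Theorems 4 and 5

The gap $\phi(t)=\overline D(p(t))-U(x(t))$ is bounded below by $\overline D(p^*)-\overline D(0)$. Also, (6) gives

$$\gamma g(t)\ge p(t)-p(t+1)-\gamma r(t). \tag{17}$$

(Steady state) *Proof:* Start the chain in a steady state, and let $p,x,f,g,r$ denote the values at time $0$. Apply (8) conditionally on $Z(0)$. By stationarity, for every $M>0$ and $T\ge1$,

$$E[\min(\phi(0),M)]\le E\big[\min\big(\varepsilon+C(Z(0))/T,\ M\big)\big].$$

Letting $T\to\infty$ by bounded convergence, and then $M\to\infty$ by monotone convergence, gives $E[\phi(0)]\le\varepsilon$. Both $\overline D(p)$ and $-U(x)$ are bounded below, so both are integrable. By (5), so is $\|p\|$. Jensen's inequality now gives

$$\overline D(E[p])\le U(E[x])+\varepsilon.$$

Taking expectations in (17) gives $E[g]\ge-E[r]$. Moreover $E[x]\in X$ and $E[f]\in\overline\Pi$, because the sets are convex and $h(0)$ has distribution $q$. Therefore

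$$\overline D(p^*)\ge U(E[x])+p^*\cdot E[g]\ge U(E[x])-\rho\|p^*\|.$$

Combining these with weak duality,

$$U^*\ \le\ \overline D(p^*)\ \le\ \overline D(E[p])\ \le\ U(E[x])+\varepsilon\ \le\ \overline D(p^*)+\varepsilon+\rho\|p^*\|.$$

This chain contains (14), (15) and, for $\rho=0$, (16). For the exact update, $E[g]\ge0$ says that $HE[x]\le AE[f]$, so $E[x]$ is feasible. ■

(Time averages) *Proof:* By weak duality, (8) and Jensen's inequality,

$$U^*\le\overline D(\overline p_T)\le\frac1T\sum_{t=1}^TE[U(x(t))]+\varepsilon+\frac CT\le U(\overline x_T)+\varepsilon+\frac CT. \tag{18}$$

This proves the rate bound. For the price bound, (4) and (17) give

$$U(x(t))\le D_{h(t)}(p^*)-p^*\cdot g(t)\le D_{h(t)}(p^*)+\frac{p^*\cdot\big(p(t+1)-p(t)\big)}{\gamma}+\rho\|p^*\|.$$

Take expectations and average over $1\le t\le T$. The first term on the right tends to $\overline D(p^*)$, because $\kappa$ is finite. The second telescopes and tends to zero, because (8) and the lower bound on $\phi$ give $E\|p(T+1)\|^2=O(T)$. Substituting into the second inequality of (18) yields

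$$\limsup_{T\to\infty}\overline D(\overline p_T)\le\overline D(p^*)+\varepsilon+\rho\|p^*\|.\qquad ■$$
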